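# HERN: A Hierarchical Empty-Ring Navigation Graph for Distribution-Free Exact Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical graph indexes such as HNSW are judged by their recall and query time on held-out queries. Existing guarantees for these quantities require a regular distribution, a bounded spread, or an assumed accuracy of the graphs inside the layers.

We determine what is possible without such assumptions. For every norm on $\mathbb R^d$ and every $\delta\in(0,1)$, we construct a hierarchy with $2^{O(d)}n$ edges on $n$ data points. Suppose the query and the data come from the same distribution, which may be arbitrary. Then ordinary greedy search returns the **exact** nearest neighbor with probability at least $1-\delta$, using $2^{O(d)}(\log n+1/\delta)$ distance evaluations.

In Euclidean dimension $d\ge3$, we also prove that any search guided by distance comparisons needs $\Omega(\log n+\min\{n,2^{\Omega(d)}/\delta\})$ comparisons in expectation, whatever the size of its index. In every fixed dimension $d\geq 3$, the optimal distribution-free cost of recall $1-\delta$ is therefore $\Theta(\log n+1/\delta)$ for $1/n\le\delta\le1/100$.

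## 1 Introduction

Nearest neighbor search asks for an index on $n$ points that quickly finds the point closest to a query. Many indexes used in practice, including HNSW [20], are hierarchies of graphs. A search walks greedily toward the query in a small top layer and then continues in successively larger ones. Benchmarks evaluate such an index by holding out some points as queries and plotting recall against time.

Dehghankar and Asudeh [10] sought a hierarchy whose performance can be guaranteed for every data distribution. Their structure, HENN, makes each layer an $\varepsilon$-net for ring ranges and has query time $O(d\cdot d^*\cdot\rho\cdot\log^2n)$. Here $d^*$ is the degree of the graphs inside the layers, and $\rho$ is their *Recall Bound*, roughly the rank of the point at which greedy search stops. Both are left as parameters. If the guarantee must cover all queries, time and rank cannot both be small: reaching rank $\rho$ can take $\Omega(n/\rho)$ comparisons in $\mathbb R^3$ (Corollary 2).

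For held-out queries, Clarkson [7] gave guarantees that depend on the *spread*, the ratio of the largest to the smallest distance. Other analyses assume regular distributions, consider only queries already in the data, or approximate the nearest distance. An approximate distance does not control recall, since a $(1+\varepsilon)$-approximate neighbor may have rank $\Omega(n)$.

This leaves a basic question: *what recall can graph search guarantee, in a given time, for every distribution?* We answer it with three results.

- **An unconditional upper bound.** The **Hierarchical Empty-Ring Navigation Graph (HERN)** has linear size. Greedy search on it achieves recall $1-\delta$ with $2^{O(d)}(\log n+1/\delta)$ distance evaluations (Theorem 6). The distribution may have atoms, singular parts and arbitrarily many scales.
- **A matching lower bound.** The terms $\log n$ and $1/\delta$, and the exponential dependence on $d$, are necessary for comparison-based search, even in expectation (Theorem 8).
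- **A limitation of near-neighbor edges.** Graphs that choose edges among each point's $n/10$ nearest neighbors can separate the answer from all other points near the query, with constant probability (Proposition 9).

The main obstacle to the upper bound is that greedy search remembers only its current point. It may be diverted to any neighbor that is closer to the query than the intended one. We arrange for the *entire ball* of such points to lie in a ring from which the next layer can be entered through a bounded number of edges. To achieve this, one half of the data determines a cover of space by sectors of rings, and the other half supplies the innermost point of each sector. The search can fail only if the query would itself have been chosen as one of these points. The probabilities of this event form a geometric series over the layers.

### 1.1 Paper Organization

Section 2 defines HERN and Section 3 states its guarantees. Section 4 gives the lower bounds, and Section 5 discusses their scope. Related work is in Appendix A. Complete proofs are in Appendix B.

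## 2 Hierarchical Empty-Ring Navigation Graph (HERN)

**Data Model.** Fix a norm $|\cdot|$ on $\mathbb R^d$, and let $B(x,r)$ denote a closed ball. The data is $X=(x_1,\dots,x_n)$, with $n\ge2$. Repeated points are separate vertices and are counted with multiplicity.

Our only assumption is that $(x_1,\dots,x_n,q)$ is *exchangeable*, meaning that its law is invariant under permutations. This covers independent samples from any distribution. It also covers any fixed set of $n+1$ points that is shuffled before its last point is held out as $q$.

**Problem setting.** The *rank* of $v$ is $1+\#\{j:|x_j-q|<|v-q|\}$. We want a point of rank 1 with probability at least $1-\delta$ over the data, the query and any random choices. Thus $\delta$ is a failure probability here, whereas in [10] it is a success probability. All implied constants are absolute.

**Definition 1 (Rings).** For $0\le a\le b\le\infty$ with $a$ finite, the ring $R=(o,a,b)$ is the set $\{x:a\le|x-o|\le b\}$, with *center* $o$. For $\lambda\ge1$, put $\lambda R=(o,a/\lambda,\lambda b)$. The *$P$-load* of $R$ is the number of points of $P$ in $R\setminus\{o\}$. The ring $R$ *avoids* $P$ if $10R$ has $P$-load zero.

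Balls and the whole space are rings with $a=0$.

### 2.1 HERN Graph Construction

The construction has three components.

**Ring nets.** The first is an $\varepsilon$-net that only needs to hit an enlargement of each heavy ring.

**Lemma 1.** For every finite multiset $P$ and integer $k\ge2$, there is a set $\mathrm{Net}(P,k)\subseteq P$ of size at most $2|P|/k$ with the following property. If a ring $R$ avoids $\mathrm{Net}(P,k)$, then $2R$ has $P$-load less than $k$.

*Proof.* See Appendix B.1. ∎

**Empty-ring covers.** Next we cover space by rings that avoid a given net. One ring can span any number of distance scales, which is why the spread does not appear in our bounds.

**Lemma 2.** There is an integer $A=2^{O(d)}$ such that every finite set $S\subset\mathbb R^d$ has a family $\mathcal C(S)$ of rings that cover $\mathbb R^d$, avoid $S$, and satisfy the following.

- (a) $|\mathcal C(S)|\le A\max\{1,|S|\}$.
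- (b) Every point of $\mathbb R^d$ lies in $2R$ for at most $A$ rings $R\in\mathcal C(S)$.
- (c) If $R_0$ is any ring such that $2R_0$ has $S$-load at most 3, then $R_0$ meets at most $A$ rings of $\mathcal C(S)$.

For $S=\varnothing$, the family is $\{\mathbb R^d\}$.

*Proof.* See Appendix B.2. ∎

**Sectors.** Using a $1/4$-net, partition the unit sphere into $\tau\le9^d$ Borel sets of diameter at most $1/2$. This divides each ring into $\tau$ *sectors*, according to the direction from its center. If the center belongs to the ring, assign it to the first sector.

**Lemma 3.** Let $y$ and $q$ lie in the same sector of $R=(o,a,b)$, with $|y-o|\le|q-o|$. Then $B(q,|q-y|)\subseteq2R$.

*Proof.* See Appendix B.3. ∎

**The construction algorithm.** Set
$$h=\lceil n/2\rceil,\qquad k=\lceil8\tau A/\delta\rceil,\qquad m_i=\frac{4h}{k2^i}.$$
Let $L$ be the least $i\ge1$ with $m_i<1$. Then $L\le\log_2n$.

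> **Algorithm 1: Covers and gates**
>
> Let $P^1$ be the first $h$ data points and $P^2$ the rest. For each $\sigma\in\{1,2\}$:
>
> 1. Set $S_1^\sigma=\mathrm{Net}(P^\sigma,k)$ and $S_{i+1}^\sigma=\mathrm{Net}(S_i^\sigma,4)$ for $1\le i<L$.
> 2. Set $\mathcal C_i^\sigma=\mathcal C(S_i^\sigma)$. Its rings and their sectors have *level* $i$.
> 3. Process the sectors of levels $1,\dots,L-1$ in a fixed order. Each sector considers the points of the **other half** $P^{3-\sigma}$ that it contains and that have not yet been taken. If there are any, it takes the one nearest to its ring's center as its *gate*.

Ties in Step 3 are broken by independent uniform labels attached to the points. All other choices, including the order of the sectors, are functions of $P^\sigma$ alone. By Lemma 1, $|S_i^\sigma|\le m_i$, so $\mathcal C_L^\sigma=\{\mathbb R^d\}$. Each data point is the gate of at most one sector.

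For a point $v$, define the following lists, taking unions over both values of $\sigma$.

- For $1\le i<L$, consider every $R\in\mathcal C_{i+1}^\sigma$ with $v\in2R$, and every $R'\in\mathcal C_i^\sigma$ that meets $R$. The list $N_i(v)$ contains the gates of the sectors of these rings $R'$.
- For every $R\in\mathcal C_1^\sigma$ with $v\in2R$, the list $N_0(v)$ contains $P^\sigma\cap2R$, keeping at most one copy of the center of $R$.

**Definition 2 (HERN).** The top layer is $\mathcal L_L=\{x_1\}$, and $x_1$ is the *root*. For $1\le i<L$, the layer $\mathcal L_i$ consists of $\mathcal L_{i+1}$ and the gates of level $i$. The bottom layer is $\mathcal L_0=X$. In layer $i<L$, every $v\in\mathcal L_{i+1}$ has directed edges to $N_i(v)$. The other vertices have no outgoing edges in that layer.

### 2.2 Query Answering Using HERN

Queries use the standard algorithm of [10, 20]. Start at the root. In the current layer, move to the out-neighbor nearest to $q$ for as long as this strictly reduces the distance. Then continue from the same point in the layer below. Write $v_i$ for the last vertex reached in layer $i$. The answer is $v_0$.

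The search only compares distances from $q$ to data points. The nets, rings and sectors can be discarded after construction.

## 3 Theoretical Analysis

We first identify the queries for which the search succeeds.

**Definition 3 (Good query).** Give $q$ an independent uniform label. For each $\sigma$, imagine repeating Step 3 with $q$ added to the pool $P^{3-\sigma}$. The query is *good* if it is taken as a gate in neither run.

**Lemma 4.** The query is good with probability at least $1-\delta$. If it is good, then every sector of level less than $L$ that contains $q$ has a gate, and this gate is no farther from the ring's center than $q$.

*Proof sketch.* The sectors do not depend on the pool, and there are few enough of them to take at most a $\delta/2$ fraction of it. See Appendix B.4. ∎

### 3.1 Running Time

Call a point $v$ *$i$-close* if
$$B(q,|q-v|)\subseteq2R\quad\text{for every }R\in\mathcal C_i^1\cup\mathcal C_i^2\text{ that contains }q.$$
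Every point is $L$-close. Moving nearer to $q$ preserves $i$-closeness. The next lemma handles one pair of layers.

**Lemma 5.** Let $q$ be good.

- (a) If $1\le i<L$ and $v$ is $(i+1)$-close, then any point of $\{v\}\cup N_i(v)$ nearest to $q$ is $i$-close.
- (b) If $v$ is 1-close, then $N_0(v)$ contains a copy of every data point in $B(q,|q-v|)$.

*Proof.* See Appendix B.5. ∎

**Theorem 6.** For every norm on $\mathbb R^d$, every $\delta\in(0,1)$ and every exchangeable $(x_1,\dots,x_n,q)$, the following holds with probability at least $1-\delta$. Greedy search on HERN returns an exact nearest neighbor of $q$ after at most $\log_2n$ moves and
$$2^{O(d)}\left(\log n+\frac1\delta\right)$$
distance evaluations. If the search is stopped after scanning one list in layer 0, the recall guarantee is unchanged and the cost bound holds for every input.

*Proof sketch.* Apply Lemma 5 from the root down. Each upper layer costs $2^{O(d)}$, and the bottom layer costs $2^{O(d)}/\delta$. See Appendix B.6. ∎

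**Corollary 1.** Under the same assumptions, variants of HERN achieve each of the following with probability at least $1-\delta$.

- (a) *Several neighbors.* The exact $\kappa$ nearest neighbors are found with $2^{O(d)}(\log n+\kappa/\delta)$ evaluations.
- (b) *Rank $\rho$.* For the Euclidean norm, a point of rank at most $\rho$ is found with $2^{O(d)}\big(\log n+\frac1{\rho\delta}\log(2+\frac1{\rho\delta})\big)$ evaluations.
- (c) *Arbitrary starts.* On a single graph on $X$ with maximum out-degree $2^{O(d)}(\log n+1/\delta)$, greedy search from **every** vertex reaches an exact nearest neighbor within $\log_2n$ moves.

*Proof.* See Appendix B.7. ∎

Part (c) supplies the property left as a hypothesis in [10]: a sparse graph whose Recall Bound is 1 on all but a $\delta$ fraction of queries.

### 3.2 Preprocessing and Indexing

Increasing the recall lengthens the bottom lists, but proportionally fewer vertices have one. The size bound therefore does not depend on $\delta$.

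**Proposition 7.** For every input, HERN has $2^{O(d)}n$ edges in total. Given constant-scale nets of the unit ball and sphere, it can be built with $2^{O(d)}n^{O(1)}$ arithmetic operations and norm evaluations.

*Proof.* See Appendix B.8. ∎

## 4 Lower Bounds

In this section the norm is Euclidean. A *comparison-based scheme* may use randomness and may preprocess $X$ with unlimited time and space. It learns about $q$ only by asking which of two data points is nearer to $q$, with ties reported. This includes greedy search and fixed-width beam search on any graph or hierarchy over the data points.

**Theorem 8.** There is an absolute $c>0$ such that the following holds for $d\ge3$, $n\ge6$, integers $\rho\ge1$ and $0<\delta\le1/100$. Suppose that, for independent data and query from any one distribution, a comparison-based scheme returns rank at most $\rho$ with probability at least $1-\delta$ and makes at most $T$ comparisons in expectation. Then
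$$T+1\ \ge\ \frac c\rho\,\min\left\{n,\frac{2^{cd}}\delta\right\}.$$
If $\rho=1$, then also $T+1\ge c\log n$.

*Proof sketch.* We construct rare queries that order the data exactly as common queries do, except that one hidden point moves to the front. The scheme must look for that point even on common queries. See Appendix B.9. ∎

For fixed $d$ and $\delta\ge1/n$, this matches Theorem 6. It also shows that the term $1/(\rho\delta)$ in Corollary 1(b) is necessary. The same construction shows why some relation between the query and the data is needed.

**Corollary 2.** There are $n$ data points in $\mathbb R^3$ with the following property. Any comparison-based scheme that returns rank at most $\rho$ with probability at least $1/2$ on every query makes at least $(\lfloor n/\rho\rfloor-2)/4$ expected comparisons on some query.

Finally, call a graph on $X$ *$f$-local* if every edge, ignoring its direction, joins some $x_t$ to one of its $f$ nearest neighbors, taken either among all other points or among $x_1,\dots,x_{t-1}$. This includes $f$-nearest-neighbor graphs. It also includes an HNSW bottom layer whose edges are selected from exact candidate lists of length $f$, under any pruning rule.

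**Proposition 9.** For all sufficiently large $n$, there is a distribution on $\mathbb R^5$ for which independent data and query satisfy the following with probability at least $1/50$. In every $f$-local graph with $f\le n/10$, the nearest neighbor of $q$ is adjacent to none of the next $\lfloor n/10\rfloor$ points nearest to $q$.

*Proof.* See Appendix B.10. ∎

On this event, greedy search fails from every starting point of rank between 2 and $n/10$. Providing a starting point of small rank is therefore not enough for these graphs.

## 5 Advantages and Limitations

HERN uses the usual query algorithm, has no artificial vertices, and works for every norm. Its guarantee concerns recall on held-out queries, the quantity that benchmarks report.

The constants hidden in $2^{O(d)}$ are large, and we prove only polynomial preprocessing time. The structure is static, and we have not evaluated it experimentally. The dimension is the ambient one. The upper and lower bounds match in fixed dimension, but we do not determine the base of the exponential or the best coefficient of $\log n$.

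The lower bounds use distributions of very large spread, and they do not cover algorithms that compute with coordinates or numerical distances. Proposition 9 concerns exact candidate lists and is not an analysis of a particular HNSW implementation.

## 6 Conclusion

Greedy search on a linear-size hierarchy finds exact nearest neighbors with high recall for every distribution in fixed dimension. In fixed Euclidean dimension at least three, recall $1-\delta$ costs $\Theta(\log n+1/\delta)$ comparisons for $1/n\le\delta\le1/100$. Larger indexes and wider beams cannot improve this rate.

# Appendix

## A Related Work

**Exchangeable queries.** The closest predecessor is Clarkson's skip-list-like structure [7]. It uses additional training queries and answers exchangeable queries exactly, with a tunable failure probability. Its resource bounds depend on the logarithm of the spread, but it applies to more general metric spaces than ours. Dasgupta and Sinha [9] analyze randomized partition trees under dimension and scale conditions. With access to coordinates, all nearest neighbors within a set can be computed offline in $O(n\log n)$ time in fixed dimension [23]. That algorithm does not give a graph for greedy search.

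**Regular data.** Exact search is efficient under bounded growth [4, 18]. Graph search has been analyzed on the sphere, for uniform data or under density bounds [19, 21]. Bhamidi et al. [5] prove $(1+\varepsilon)$-approximation and logarithmic hop counts for an HNSW-like hierarchy on point processes whose intensity is bounded above and below.

**Arbitrary data.** Indyk and Xu [16] prove spread-dependent approximation guarantees for a version of DiskANN and exhibit hard inputs for practical indexes. Giliberti et al. [11] remove the spread from graph-based $(1+\varepsilon)$-approximate search. Avi and Musco [3] and Conroy et al. [8] study routing to queries that are already data points. The latter obtain $O(d\log n)$ Euclidean routing time with a variant of greedy search. Theorem 8 shows that such a bound is impossible for exact answers to held-out queries.

**Techniques.** The use of nets for rings to organize layers comes from [10]. The grouping in Lemma 1 is quorum clustering [6, 13]. Lemma 2 adapts the decompositions behind ring-cover trees, BBD-trees and approximate Voronoi diagrams [1, 2, 15]. Lemma 3 uses the cone inequality behind Stone's lemma [22], and Lemma 4 is a leave-one-out argument in the spirit of [7]. Lemma 10 is essentially the three-dimensional configuration of Kane et al. [17] for comparison queries, so Corollary 2 is a direct adaptation of their work.

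## B Proofs

We use the standard *packing bound*: a ball of radius $r$ contains at most $(1+2t)^d$ points at pairwise distance at least $r/t$. It holds in every norm by comparing volumes.

### B.1 Proof of Lemma 1

Repeat the following while at least $k$ points remain. Choose a remaining point $y$ minimizing the radius $r$ for which $B(y,r)$ contains at least $k$ remaining points. Remove $y$ and its $k-1$ nearest remaining neighbors. Add to the net both $y$ and a farthest removed neighbor $y'$, so that $|y-y'|=r$. The net has at most $2|P|/k$ points.

Suppose a ring $(o,a,b)$ contains $k$ points of $P$ different from $o$. Some round removes one of them. Consider the first such round, and let $x$ be one of these points that it removes. All $k$ were still present, so $r\le2b$. Hence $|y-o|\le3b$ and $|y'-o|\le5b$. Also,
$$|x-o|\le|y-o|+|y-y'|\le3\max\{|y-o|,|y'-o|\}.$$
The farther of $y,y'$ from $o$ therefore differs from $o$ and lies in $(o,a/5,5b)$. Applying this to $2R$ shows that if $2R$ has load at least $k$, then $R$ does not avoid the net. ∎

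### B.2 Proof of Lemma 2

If $|S|\le1$, take the single ring $(o,0,\infty)$, with $o\in S$ when $S$ is nonempty. Assume now that $|S|\ge2$. Let $D(x)=\operatorname{dist}(x,S)$, a 1-Lipschitz function. Call a pair $(p,p')$ a *$\gamma$-witness* for $x$ if $D(x)>0$ and
$$|x-p|,\ |x-p'|\le\gamma D(x),\qquad|p-p'|\ge D(x)/\gamma.$$
The cover consists of *moats* around isolated clusters and of balls covering the points that have witnesses.

**Moats.** For nonempty $K\subseteq S$, let $\operatorname{gap}K=\operatorname{dist}(K,S\setminus K)$, with $\operatorname{gap}S=\infty$. Whenever $144\operatorname{diam}K\le\operatorname{gap}K$, choose $o_K\in K$ and include the ring
$$M_K=(o_K,\ 12\operatorname{diam}K,\ \operatorname{gap}K/12).$$
It avoids $S$ because $10<12$.

The rings $2M_K$ are pairwise disjoint. To see this, let $x\in2M_K$ and $r=|x-o_K|$. The points of $K$ are at distance between $5r/6$ and $7r/6$ from $x$. The other points of $S$ are at positive distance at least $5r$. Thus $K=S\cap B(x,2D(x))$, which is determined by $x$.

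Every point $x$ either lies in a moat or has a 26-witness in $S$. If $x\in S$, then $x\in M_{\{x\}}$. Otherwise put $s=D(x)$ and $K=S\cap B(x,26s)$. If $\operatorname{diam}K\ge s/26$, a diametral pair is a witness. If not, then $K\subseteq B(x,2s)$ and $\operatorname{gap}K\ge24s$. In that case $M_K$ exists, and
$$12\operatorname{diam}K\le s\le|x-o_K|\le2s\le\operatorname{gap}K/12.$$

**Balls.** For each pair of distinct $p,p'\in S$, put $\ell=|p-p'|$ and take an $(\ell/2500)$-net of $B(p,676\ell)$ of size $2^{O(d)}$. Keep as *candidates* the net points for which $(p,p')$ is a 30-witness. Let $W$ be a maximal set of candidates such that
$$|z-z'|>\min\{D(z),D(z')\}/24\qquad(z\ne z'\in W).\tag{1}$$
Include the balls $B_z=(z,0,D(z)/12)$ for $z\in W$. They avoid $S$.

Suppose $(p,p')$ in $S$ is a 26-witness for $x$. Then $\ell/52\le D(x)\le26\ell$, so $x\in B(p,676\ell)$, and some net point $y$ has $|x-y|\le D(x)/48$. The pair is a 30-witness for $y$, so $y$ is a candidate. By maximality, some $z\in W$ has $|y-z|\le\min\{D(y),D(z)\}/24$. Consequently $D(z)\ge D(x)/2$ and $|x-z|\le D(z)/12$. The moats and balls therefore cover $\mathbb R^d$.

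**Counting balls.** We claim that for every finite $Q\subset\mathbb R^d$,
$$\#\{z\in W:z\text{ has a 200-witness in }Q\}\le2^{O(d)}|Q|.\tag{2}$$
Order $Q$ as $y_1,y_2,\dots$ by repeatedly choosing the point farthest from those already chosen [12]. Let $\ell_j$ be that distance for $y_j$, with $\ell_1=\infty$. For every $t>0$, the points with $\ell_j\ge t$ form a prefix, and every point of $Q$ is within $t$ of this prefix.

Put $\gamma=200$. Given $z$ with witness $(p,p')$, set $s=D(z)$ and $t=s/(3\gamma)$. Since $|p-p'|\ge3t$, the prefix points nearest to $p$ and to $p'$ are distinct. The later one, $y_j$, satisfies
$$s/(3\gamma)\le\ell_j\le3\gamma s,\qquad|z-y_j|\le2\gamma s.$$
Charge $z$ to $j$. The points charged to $j$ lie in $B(y_j,6\gamma^2\ell_j)$. By (1), they are more than $\ell_j/(72\gamma)$ apart. The packing bound proves (2).

**Counting moats.** Suppose $B_z$ meets $M_K$ at $x$. Then $r=|x-o_K|\ge D(x)\ge11D(z)/12$, so $B_z\subseteq B(x,r/2)\subseteq2M_K$. Each ball thus meets at most one moat.

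Let $\Gamma$ be a connected set. Our cover is a finite family of closed sets, and its moats are disjoint. A moat that meets $\Gamma$ must therefore either contain $\Gamma$ or meet a ball at a point of $\Gamma$. Hence
$$\#\{\text{moats meeting }\Gamma\}\le1+\#\{\text{balls meeting }\Gamma\}.\tag{3}$$

**Part (a).** Apply (2) with $Q=S$ and (3) with $\Gamma=\mathbb R^d$.

**Part (b).** A point $x$ lies in at most one doubled moat. If $x\in2B_z$, then $6D(x)/7\le D(z)\le6D(x)/5$. All such $z$ lie in $B(x,D(x)/5)$ and are more than $D(x)/28$ apart. There are $2^{O(d)}$ of them.

**Part (c).** Write $R_0=(o,a,b)$. Let $Q$ consist of:

- the center $o$ and the points of $S\cap2R_0$;
- a point $p_o\in S$ nearest to $o$;
- points $e_a,e_b$ at distances $a,b$ from $o$, omitting $e_b$ if $b=\infty$.

Then $|Q|\le7$. Suppose $B_z$ meets $R_0$ at $x$. We show that $z$ has a 200-witness in $Q$. Put $s=D(z)$, and let $(p,p')$ be a 30-witness for $z$ in $S$. Both points are within $31s$ of $x$. If both lie in $2R_0$, we are done. Otherwise, after possibly exchanging them, one of two cases holds.

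*Case 1: $|p-o|>2b$.* Then $b\le|p-x|\le31s$ and $|z-o|\le32s$. If $b\ge s/4$, the pair $(o,e_b)$ is a witness. If $b<s/4$, then $|z-o|\le s/3$. This gives $2s/3\le D(o)\le4s/3$, so $(o,p_o)$ is a witness.

*Case 2: $|p-o|<a/2$ and $|p'-o|\le2b$.* Then $a\le|x-o|\le2|x-p|\le62s$ and $|z-o|\le63s$. If $a\ge s/30$, the pair $(o,e_a)$ is a witness. If $a<s/30$, then
$$|p'-o|\ge s/30-a/2>s/60>a/2.$$
Thus $p'\in2R_0$, and $(o,p')$ is a witness.

By (2), $R_0$ meets $2^{O(d)}$ balls. A ring has at most two connected components, so (3) bounds the number of moats as well. ∎

### B.3 Proof of Lemma 3

Translate $o$ to the origin. If $y\ne0$, the point $(|y|/|q|)q$ is within $|y|/2$ of $y$ and at distance $|q|-|y|$ from $q$. Hence
$$|q-y|\le|q|-|y|/2.$$
This also holds when $y=0$. Every $z\in B(q,|q-y|)$ therefore satisfies $|z|\ge|y|/2\ge a/2$ and $|z|\le2|q|\le2b$. ∎

### B.4 Proof of Lemma 4

Fix $\sigma$ and condition on $P^\sigma$. This fixes the sectors and their order. Since $m_i\ge1$ for $i<L$, Lemma 2(a) bounds their number by
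$$\tau A\sum_{i=1}^{L-1}m_i\le4\tau Ah/k\le\delta h/2.$$
The labeled points of $P^{3-\sigma}$, together with $q$, are conditionally exchangeable, and there are at least $\lfloor n/2\rfloor+1\ge h$ of them. Step 3 treats them symmetrically and takes at most one per sector. It therefore takes $q$ with probability at most $\delta/2$. A union bound over $\sigma$ proves the first statement.

If $q$ is never taken, then by induction over the sectors, the runs with and without $q$ choose the same gates. Each sector containing $q$ had $q$ available and preferred another point. This proves the second statement. ∎

### B.5 Proof of Lemma 5

(a) Let $w$ be a point of $\{v\}\cup N_i(v)$ nearest to $q$. Let $R'\in\mathcal C_i^\sigma$ contain $q$, and choose $R\in\mathcal C_{i+1}^\sigma$ containing $q$. Then $v\in2R$, because $v$ is $(i+1)$-close, and $R'$ meets $R$.

By Lemma 4, the sector of $R'$ containing $q$ has a gate $g$ no farther from its center than $q$. By definition, $g\in N_i(v)$. Lemma 3 now gives
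$$B(q,|q-w|)\subseteq B(q,|q-g|)\subseteq2R'.$$

(b) Let $x\in P^\sigma\cap B(q,|q-v|)$, and choose $R\in\mathcal C_1^\sigma$ containing $q$. Both $x$ and $v$ lie in $2R$, so $N_0(v)$ contains a copy of $x$. ∎

### B.6 Proof of Theorem 6

A ring $R\in\mathcal C_{i+1}^\sigma$ avoids $\mathrm{Net}(S_i^\sigma,4)$. By Lemma 1, $2R$ has $S_i^\sigma$-load at most 3. By Lemma 2(c), $R$ meets at most $A$ rings of $\mathcal C_i^\sigma$. Similarly, if $R\in\mathcal C_1^\sigma$, then $2R$ has $P^\sigma$-load less than $k$. Together with Lemma 2(b), this gives, for every $v$,
$$|N_i(v)|\le2\tau A^2\quad(1\le i<L),\qquad|N_0(v)|\le2Ak.\tag{4}$$

In layer $i\ge1$, a move ends at a gate of level $i$. Such a gate is outside $\mathcal L_{i+1}$ unless it is the root. The search never moves to the root, since it starts there and every move reduces the distance. A move therefore ends at a vertex with no outgoing edges in that layer. So the search scans one list in the layer, and $v_i$ is a point of $\{v_{i+1}\}\cup N_i(v_{i+1})$ nearest to $q$.

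Suppose $q$ is good, which has probability at least $1-\delta$. The root is $L$-close, so Lemma 5(a) shows inductively that $v_1$ is 1-close. By Lemma 5(b), the first scan in layer 0 finds an exact nearest neighbor. The search ends after at most one further scan.

There are at most $L$ moves and $1+2\tau A^2L+4Ak$ evaluations. The count through the first scan of layer 0 did not use that $q$ is good, which proves the last statement. ∎

### B.7 Proof of Corollary 1

(a) Use $k=\lceil16\kappa\tau A/\delta\rceil$, and keep up to $\kappa$ copies of each center in $N_0$. Return the best $\kappa$ points of $N_0(v_1)$. If $L=1$, the only ring is $\mathbb R^d$ and the answer is correct. Assume $L>1$.

The query is good with probability at least $1-\delta/2$. For each $\sigma$, consider the event that $q$ is among the $\kappa$ innermost points of $P^{3-\sigma}\cup\{q\}$ in some sector of $\mathcal C_1^\sigma$. By exchangeability, its probability is at most $\kappa\tau Am_1/h\le\delta/8$.

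Suppose $q$ is good and neither event occurs. For each level-1 ring $R$ containing $q$, Lemma 3 applies to $\kappa$ data points. Thus $2R$ contains the ball about $q$ through its $\kappa$th nearest neighbor. Since $v_1\in2R$, the list $N_0(v_1)$ contains $\kappa$ nearest neighbors. Its length is at most $2A(k+\kappa)$.

(b) By the $\varepsilon$-net theorem [14], a finite multiset in $\mathbb R^d$ has a subset of size $O(\frac d\varepsilon\log\frac{2d}\varepsilon)$ that meets every open Euclidean ball containing at least an $\varepsilon$ fraction of it. Each ring contributes fewer than $k$ non-center points to $N_0$. Replace them by a net that meets every open ball containing at least $\rho/2$ of them. The new lists have length $2^{O(d)}\big(1+\frac1{\rho\delta}\log(2+\frac1{\rho\delta})\big)$.

Let $w$ be the best point after one scan in layer 0. For good $q$, the open ball of radius $|q-w|$ about $q$ lies in $2R$ for every level-1 ring $R$ containing $q$. It contains no listed point. It therefore contains fewer than $\rho/2$ points from each half, so $w$ has rank at most $\rho$.

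(c) Give every $v\in X$ the out-neighbors $N_0(v)\cup\dots\cup N_{L-1}(v)$. The degree bound follows from (4). Regard a search that has stopped as staying in place. For good $q$, Lemma 5(a) shows that the current point is $(L-j)$-close after $j<L$ steps, from any start. By Lemma 5(b), it is an exact nearest neighbor after $L$ steps. ∎

### B.8 Proof of Proposition 7

For $i\ge1$, counting sectors gives
$$|\mathcal L_i|\le1+2\tau A\sum_{j\ge i}m_j=1+4\tau Am_i.$$
By (4), the upper layers have $2^{O(d)}n$ edges in total. In layer 0, the root has at most $n$ edges. The other vertices have at most $4\tau Am_1\cdot2Ak=16\tau A^2h$ in total.

The constructions in B.1 and B.2 are explicit. There are $2^{O(d)}|S|^2$ candidates. Every cluster with a moat has the form $S\cap B(p,r)$ with $p\in S$, so at most $|S|^2$ clusters need to be tested.

For $d\ge2$, two rings $(o,a,b)$ and $(o',a',b')$ with $t=|o-o'|$ meet exactly when $t\le b+b'$, $a\le t+b'$ and $a'\le t+b$. For $d=1$, rings are unions of two intervals. Gates and lists can then be found by exhaustive search within the stated time. ∎

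### B.9 Proofs of Theorem 8 and Corollary 2

**Lemma 10.** For every $N\ge1$, there are points $w_0=0,w_1,\dots,w_N\in\mathbb R^3$ of strictly increasing norm and points $z_1,\dots,z_N\in\mathbb R^3$ of equal norm with the following property. In strictly increasing order of distance from $z_i$, the point $w_i$ comes first, followed by the other $w_j$ in order of index.

*Proof.* Let $\beta=3N^2$, let $w_j=\beta^j(1,j,j^2)$ for $j\ge1$, and let $c_i=(i^2-\frac12,-2i,1)$. For $j\ge1$,
$$\langle c_i,w_j\rangle=\beta^j\big((j-i)^2-\tfrac12\big).$$
This is negative for $j=i$. Over the other indices it is positive and increasing, because the second factor lies in $[\frac12,N^2]$. Put $z_i=-\Lambda c_i/|c_i|$. Since
$$|z_i-w|^2=\Lambda^2+2\Lambda\langle c_i,w\rangle/|c_i|+|w|^2,$$
any sufficiently large $\Lambda$ works. ∎

**One gadget.** For $d\ge4$, take a maximal family of unit vectors $u_1,\dots,u_J\in\mathbb R^{d-3}$ with pairwise inner products at most $1/3$. The caps $\{x:\langle x,u_\alpha\rangle>1/3\}$ cover the sphere, and each has measure at most $e^{-(d-3)/18}$. Hence $J\ge e^{(d-3)/18}$.

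Perturb the vectors so that the numbers $\gamma_{\alpha\alpha'}=\langle u_\alpha,u_{\alpha'}\rangle$ are less than $1/2$ for $\alpha'\ne\alpha$ and are distinct for each fixed $\alpha$. For $d=3$, take $J=1$ and omit the second component below.

Given indices $i(\alpha)\in\{1,\dots,N\}$, a gadget consists of *hidden*, *common* and *rare* points, respectively
$$p_j=(w_j,0)\ \ (1\le j\le N),\qquad t_\alpha=(0,\epsilon u_\alpha),\qquad y_\alpha=(z_{i(\alpha)},ru_\alpha).$$
Choose $r$ sufficiently large and then $\epsilon>0$ sufficiently small, uniformly over the finitely many choices of indices. Ignore $y_\alpha$ itself. In order of distance from $t_\alpha$, we find:

1. the common points $t_{\alpha'}$, by decreasing $\gamma_{\alpha\alpha'}$;
2. the hidden points $p_1,\dots,p_N$;
3. the rare points $y_{\alpha'}$, by decreasing $\gamma_{\alpha\alpha'}$.

The last assertion uses $|t_\alpha-y_{\alpha'}|^2=\Lambda^2+r^2+\epsilon^2-2\epsilon r\gamma_{\alpha\alpha'}$.

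From $y_\alpha$, the squared distances to these three groups are
$$\Lambda^2+r^2+\epsilon^2-2\epsilon r\gamma_{\alpha\alpha'},\qquad|z_{i(\alpha)}-w_j|^2+r^2,\qquad|z_{i(\alpha)}-z_{i(\alpha')}|^2+2r^2(1-\gamma_{\alpha\alpha'}).$$
By Lemma 10, they give the same order, except that $p_{i(\alpha)}$ moves to the front. For $d=3$, this is Lemma 10 itself.

**Many gadgets.** Set
$$m_0=\lceil16\delta n\rceil,\quad J'=\min\{J,m_0\},\quad G=\lceil m_0/J'\rceil,\quad N=\lfloor n/(3\rho G)\rfloor.$$
Since $G\le1+16\delta n/J$,
$$N+1\ge\frac1{6\rho}\min\left\{n,\frac J{16\delta}\right\}.\tag{5}$$
It suffices to prove $6T+1\ge N/8$, so assume $N\ge1$.

Use $G$ gadgets with $J'$ directions each. Translate gadget $g$ by $\Lambda'3^ge$, where the unit vector $e$ has distinct inner products with all possible points of a gadget. For points with local coordinates $x$ and $y$ in gadgets $g\ne g'$, the squared distance is
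$$\Lambda'^2\Delta^2+2\Lambda'\Delta\langle e,y-x\rangle+|y-x|^2,\qquad\Delta=3^{g'}-3^g.$$
For fixed $g$, the values $|\Delta|$ are distinct. For large $\Lambda'$, all points of gadget $g$ therefore rank the points outside it last, and in the same order. So the relation between the orders seen from $t_\alpha$ and $y_\alpha$ holds for the whole configuration.

**The distribution.** There are $m=GJ'$ pairs of a common and a rare point, with $m_0\le m\le2m_0$. Give each rare point mass $1/(2n)$ and each hidden point mass $\rho/n$. Each of these two groups has total mass at most $1/3$. Divide the remaining mass equally among the common points.

Choose the indices of all the rare points independently and uniformly. The scheme's guarantees hold for every choice, so they hold on average. All expectations below include this choice.

**Indistinguishability.** Fix a pair $(t,y)$ with index $i$. Let $T_t$ be the expected cost on query $t$. The average of $T_t$ over the $m$ pairs is at most $3T$.

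Let $E$ be the event that $y$ is absent from the data. Then $\Pr(E)=(1-\frac1{2n})^n\ge\frac12$. Conditional on $E$, the index $i$ is uniform and independent of the data and of the scheme's random choices.

Let $H$ be the set of indices of hidden points in this gadget that occur at least $\rho$ times. A binomial variable with integer mean $\rho$ has median $\rho$, and conditioning on $E$ only increases the mass of each hidden point. Thus $\mathbb E[\mathbf 1_E|H|]\ge N/4$.

Let $V$ be the set of indices of hidden points in this gadget that the scheme compares or outputs on query $t$. Then $\mathbb E|V|\le2T_t+1$.

If $E$ holds and $i\in H\setminus V$, the runs on $t$ and $y$ with the same random choices are identical. The output is then farther from $y$ than $\rho$ copies of $p_i$, so the scheme fails on $y$. Its failure probability on $y$ is therefore at least $\frac14-(2T_t+1)/N$. Summing over the rare points,
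$$\delta\ge\frac m{2n}\left(\frac14-\frac{6T+1}N\right).$$
Since $m/(2n)\ge8\delta$, we obtain $6T+1\ge N/8$. Together with (5), this proves the first bound.

**The logarithmic term.** Take the uniform distribution on $n$ distinct points. The query occurs in the data with probability at least $1-1/e$. By Markov's inequality, the scheme outputs $q$ itself within $8T$ comparisons with probability at least $1-1/e-\delta-1/8>1/3$.

Given the data and the random choices, at most $3^{8T}$ outputs are reachable with that many comparisons, while $q$ is still uniform. Hence $3^{8T}\ge n/3$. This completes the proof of Theorem 8. ∎

**Proof of Corollary 2.** Let $N=\lfloor n/\rho\rfloor$, which we may assume is positive. Take $\rho$ copies of each of $w_1,\dots,w_N$, and put any remaining points at $w_0$. Let $T$ be the expected cost on query $w_0$.

The scheme can succeed on $z_i$ only if its run on $w_0$, with the same random choices, compares or outputs a copy of $w_i$. Averaging over $i$ gives $1/2\le(2T+1)/N$. ∎

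### B.10 Proof of Proposition 9

Use the uniform distribution on the $2n$ points
$$a_j=\beta^{2j}(1,0,\epsilon,\epsilon j,\epsilon j^2),\qquad b_j=\beta^{2j-1}\big(0,1,\epsilon(\tfrac12-j^2),2\epsilon j,-\epsilon\big),\qquad1\le j\le n.$$
For small $\epsilon>0$, any two $a$-points have positive inner product, as do any two $b$-points. The sign of $\langle a_i,b_j\rangle$ is that of $\frac12-(i-j)^2$.

Take $\beta$ sufficiently large, and call the exponent of $\beta$ a point's *scale*. Since $|x-y|^2-|x|^2=|y|^2-2\langle x,y\rangle$, a point $x$ ranks the others as follows:

1. points of smaller scale and positive inner product with $x$, by decreasing scale;
2. the remaining points of smaller scale;
3. points of larger scale, by increasing scale.

Consider the event that:

- $q=a_j$ for some $j>n/2$;
- $a_j$ is absent from the data;
- $b_j$ occurs exactly once, in the second half of the data;
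- the first half contains at least $n/10+1$ $a$-points and at least $n/10+1$ $b$-points with subscript at most $n/2$.

The probability of the first three conditions tends to $\frac14\cdot\frac1{4e}>\frac1{50}$. The last has probability tending to 1, since both counts are binomial with mean $n/8+O(1)$.

On this event, $b_j$ is the nearest neighbor of $q$, and the next $\lfloor n/10\rfloor$ points are $a$-points. It remains to exclude an edge between $b_j$ and a sampled $a_i$, where necessarily $i\ne j$. Since $b_j$ is in the second half, any neighbor list that could create this edge ranks all other points of the first half.

From $b_j$, every $b_l$ with $l<j$ is nearer than $a_i$. From $a_i$, every $a_l$ with $l<j$ is nearer than $b_j$. In either direction, at least $f$ other points come first. No $f$-local graph contains the edge. ∎
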